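# Worst-Case Error Floors of Event-Based Diffusion LMS with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the event-based diffusion LMS strategy of Wang, Tay and Hu, a node broadcasts only when its intermediate estimate has moved by more than $\sqrt\delta$. We determine the order of the worst-case steady-state error as the step size $\mu$ tends to zero with $\tau=\sqrt\delta/\mu$ fixed. If each node is silent with probability at most $q$, the mean absolute error is $O(q\tau/\lambda)$, where $\lambda$ is the smallest eigenvalue of the network-averaged regressor covariance. Our main result is that Gaussian regressors and Gaussian noise attain this order, for all $q$, $\tau$ and $\lambda$. It holds in every dimension at least two, on every connected undirected network with at least four nodes, positive combination weights and positive definite triggering matrices. The data are anisotropic and differ between nodes. For such data the error floor appears even if all nodes start at the true parameter and skip an arbitrarily small fraction of their broadcasts, whereas the error of ordinary diffusion vanishes with $\mu$.

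## I. Introduction

Diffusion strategies let a network estimate a parameter from streaming data through exchanges between neighbors. With a small constant step size $\mu$, the adapt-then-combine (ATC) strategy has a steady-state mean-square deviation (MSD) of order $\mu$ [2], [3]. It requires a broadcast from every node at every iteration, which has motivated event-based variants [1], [4].

In the EB-ATC strategy of Wang, Tay and Hu [1], a node combines its own current estimate with the last estimates that its neighbors sent. For a triggering threshold $\delta$, they bound the mean error by a quantity of order $\sqrt\delta/\mu$. Their explicit MSD bound applies only to step sizes bounded away from zero. One LMS update has length of order $\mu$, so the natural threshold is $\sqrt\delta=\tau\mu$, and then the mean error bound does not vanish with $\mu$. The simulations in [1] nevertheless lose only a few decibels against ATC. One might therefore expect the term $\sqrt\delta/\mu$ to be unnecessary for Gaussian data, since unbounded noise keeps triggering broadcasts and symmetric noise favors no direction.

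Later analyses of event-triggered learning also give upper bounds. Zhai *et al.* [5] use the same kind of stale combination for nonconvex problems, and their bound has a nonvanishing term for constant thresholds. He *et al.* [6] prove convergence with decaying step sizes and thresholds. Singh *et al.* [7] use an update that preserves the network average, for which the threshold enters only higher-order terms. Negative results are known for other nonlinear updates, including instability of signed-regressor LMS [8], divergence under biased compression [9], and tight bounds on the bias of gradient clipping [10]. These are the closest precedents for our construction. We know of no earlier result showing an error floor for EB-ATC with Gaussian data.

In this paper, we first bound the mean absolute error of EB-ATC for small step sizes, gaining a factor equal to the probability of silence. We then show that this bound is optimal up to a network-dependent constant, even for Gaussian data. The lower bound needs at least four nodes, at least two dimensions, positive combination weights and positive definite triggering matrices. Together the two bounds relate the worst-case error to the threshold and to the triggering rate, whose analysis was left open in [1].

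Section II gives the model, Section III states the bounds, and Section IV constructs the data. Section V concludes, and the appendices contain the proofs.

*Notations.* We write $|\cdot|$ for the Euclidean norm and its operator norm, $\|y\|_Y^2=y^{\mathsf T}Yy$, and $t_+=\max\{t,0\}$. The coordinate vectors of $\mathbb R^M$ are $e_1,\dots,e_M$. The $\sigma$-field $\mathcal F_i$ contains all randomness up to time $i$.

## II. Data Models and Preliminaries

### A. Network and Data Model

There are $N\ge2$ nodes, and the neighborhood $\mathcal N_k$ of node $k$ includes $k$. At time $i\ge1$, node $k$ observes $u_k(i)\in\mathbb R^M$ and

$$d_k(i)=u_k(i)^{\mathsf T}w^\circ+v_k(i).\tag{1}$$

**Assumption 1.** The graph is undirected and connected. The combination matrix $A=[a_{\ell k}]$ has column sums one, with $a_{\ell k}>0$ for $\ell\in\mathcal N_k$ and $a_{\ell k}=0$ otherwise.

**Assumption 2.** The variables $u_k(i)$ and $v_k(i)$ are mutually independent and have zero mean, and their laws do not depend on $i$. The regressor $u_k(i)$ has a finite fourth moment and a positive definite covariance $R_{u,k}$. The noise has variance $0<\sigma_{v,k}^2<\infty$.

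A data model is *Gaussian* if, in addition, all regressors and noises are Gaussian. Let $\pi$ be the positive probability vector with $A\pi=\pi$, and put

$$\hat\pi_k=\pi_k(1-a_{kk}),\qquad \bar R=\sum_k\pi_kR_{u,k},\qquad \lambda=\lambda_{\min}(\bar R).$$

### B. EB-ATC Diffusion Strategy

Fix positive definite matrices $Y_k$, a step size $\mu$ and a threshold $\delta=\tau^2\mu^2$. All nodes start from one deterministic vector, $w_k(0)=\overline\psi_k(0)=w_{\rm init}$. The strategy of [1] is

$$\psi_k(i)=w_k(i-1)+\mu g_k(i),\qquad g_k(i)=u_k(i)\big(d_k(i)-u_k(i)^{\mathsf T}w_k(i-1)\big),\tag{2}$$

$$\overline\psi_k(i)=\begin{cases}\psi_k(i),&\|\psi_k(i)-\overline\psi_k(i-1)\|_{Y_k}^2>\delta,\\ \overline\psi_k(i-1),&\text{otherwise},\end{cases}\tag{3}$$

$$w_k(i)=a_{kk}\psi_k(i)+\sum_{\ell\ne k}a_{\ell k}\overline\psi_\ell(i).\tag{4}$$

Unequal constant thresholds can be absorbed into the matrices $Y_k$. In the second case of (3), node $k$ is *silent*. The steady-state probability of silence is

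$$q_\mu=\limsup_{i\to\infty}\max_k\mathbb P(\text{node }k\text{ is silent at time }i).\tag{5}$$

The maximum in (5) lies between $1-\mathrm{ENTR}(i)$ and $N(1-\mathrm{ENTR}(i))$, where ENTR is the expected network triggering rate of [1].

## III. Performance Analysis

### A. Network Error Recursion Model

For a block vector $y=(y_1,\dots,y_N)$, define

$$\langle y\rangle=\sum_k\pi_ky_k,\qquad y_k^\perp=y_k-\langle y\rangle,\qquad \|y\|^2=\sum_k\pi_k|y_k|^2=|\langle y\rangle|^2+\|y^\perp\|^2.$$

Let $P=A^{\mathsf T}$ and $Q=P-\operatorname{diag}\{a_{kk}\}$ act on the node index. Jensen's inequality gives $\|Py\|\le\|y\|$, and by Assumption 1 equality holds only when all blocks agree. Hence there is $\rho\in(0,1)$ such that

$$\langle Py\rangle=\langle y\rangle,\qquad \|(Py)^\perp\|\le\rho\|y^\perp\|.\tag{6}$$

Define the error and the normalized gaps by

$$\widetilde w_k(i)=w^\circ-w_k(i),\qquad \epsilon_k^-(i)=\frac{\psi_k(i)-\overline\psi_k(i-1)}{\mu},\qquad \epsilon_k(i)=\frac{\psi_k(i)-\overline\psi_k(i)}{\mu}.$$

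Thus $\epsilon_k=\epsilon_k^-\mathbf 1\{\|\epsilon_k^-\|_{Y_k}\le\tau\}$. As in [1],

$$\widetilde w(i)=P\big(\widetilde w(i-1)-\mu g(i)\big)+\mu Q\epsilon(i).\tag{7}$$

Put $m(i)=\langle\widetilde w(i)\rangle$, $D(i)=\|\widetilde w(i)^\perp\|$ and $s(i)=\langle g(i)\rangle-\mathbb E[\langle g(i)\rangle\mid\mathcal F_{i-1}]$. Then

$$m(i)=(I-\mu\bar R)m(i-1)-\mu\sum_k\pi_kR_{u,k}\widetilde w_k^\perp(i-1)-\mu s(i)+\mu\sum_k\hat\pi_k\epsilon_k(i),\tag{8}$$

$$D(i)\le\rho D(i-1)+\mu\|g(i)\|+\mu\|\epsilon(i)\|.\tag{9}$$

### B. Upper Bound

Let $C_*=\sum_k\hat\pi_k\lambda_{\min}(Y_k)^{-1/2}$.

**Theorem 1** (Error Bound for Small Step Sizes). *Suppose that Assumptions 1 and 2 hold, and fix $\tau>0$. There is a constant $C$, independent of $\mu$, such that for all sufficiently small $\mu$, every node $k$ and $p\in\{1,2\}$,*

$$\limsup_{i\to\infty}\big(\mathbb E|\widetilde w_k(i)|^p\big)^{1/p}\le C_*\frac{q_\mu^{1/p}\,\tau}{\lambda}+C\sqrt\mu.\tag{10}$$

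*Proof.* See Appendix A. ∎

For small $\mu$, the bound of [1, Theorem 1] reads

$$\limsup_{i\to\infty}|\mathbb E\widetilde w_k(i)|\le\frac{\alpha\tau\max_\ell\lambda_{\min}(Y_\ell)^{-1/2}}{\min_\ell\lambda_{\min}(R_{u,\ell})},\qquad\alpha=\max_\ell(1-a_{\ell\ell}).\tag{11}$$

For $p=1$, the leading term of (10) is at most $q_\mu$ times this bound.

**Remark 1.** With bounded data, a deadlock attains (11). Take $M=1$, $Y_k=1$, $a_{kk}=1-\alpha$, $u_k=\pm1$, $|v_k|\le v_0<\alpha\tau$, $\mu\le1$ and initial error $\alpha\tau-v_0$. Until the first broadcast,

$$\epsilon_k^-(i)=(1-\alpha)(1-\mu)\epsilon_k(i-1)+\alpha\tau-v_0+u_k(i)v_k(i),$$

where $\epsilon_k(0)=0$. By induction $|\epsilon_k^-(i)|\le\tau$, so no node ever broadcasts. The error stays at least $\alpha\tau-v_0-\mu\tau$, while (11) equals $\alpha\tau$. Gaussian noise rules out a permanent deadlock, so a Gaussian lower bound needs a different mechanism.

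### C. Lower Bound

**Theorem 2** (Gaussian Error Floor). *Suppose that Assumption 1 holds, $N\ge4$ and $M\ge2$. There is $c_*>0$, depending only on $A$, $M$ and $\{Y_k\}$, with the following property. For all $\tau>0$, $\lambda>0$ and $q\in(0,1]$, there is a Gaussian data model, independent of $\mu$ and with $\lambda_{\min}(\bar R)=\lambda$, such that:*

*(i) For every initial error, $q_\mu\le q$ for all sufficiently small $\mu$.*

*(ii) For every initial error,*

$$\lim_{\mu\to0}\ \limsup_{i\to\infty}\ \mathbb P\Big(\min_k|\widetilde w_k(i)|<c_*\frac{q\tau}{\lambda}\Big)=0.\tag{12}$$

*(iii) For one initial error, independent of $\mu$, (12) holds with $\sup_{i\ge0}$ in place of $\limsup_{i\to\infty}$. For this initial error there is also $c'>0$ such that, for all sufficiently small $\mu$, we have $|\mathbb E\widetilde w_k(i)|\ge c_*q\tau/\lambda$ for all $k$ and all $i\le e^{c'/\mu}$.*

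*Proof.* See Section IV and Appendix D. ∎

The two theorems immediately give the order of the worst case.

**Corollary 1.** *Under the hypotheses of Theorem 2, consider all data models that satisfy Assumption 2, $\lambda_{\min}(\bar R)\ge\lambda$ and $\limsup_{\mu\to0}q_\mu\le q$. Taking the supremum over these models,*

$$c_*\frac{q\tau}{\lambda}\le\sup\ \limsup_{\mu\to0}\ \limsup_{i\to\infty}\ \mathbb E|\widetilde w_k(i)|\le C_*\frac{q\tau}{\lambda}.$$

*For $q=1$, the corresponding supremum of the network MSD $N^{-1}\sum_k\mathbb E|\widetilde w_k(i)|^2$ lies between $(c_*\tau/\lambda)^2$ and $(C_*\tau/\lambda)^2$. Both statements remain true when only Gaussian models are allowed.*

**Remark 2.** If $w_{\rm init}=w^\circ$, reversing the sign of all noises reverses all errors. For Gaussian data the mean error is then exactly zero at every time, and yet (12) holds. On the same data, ATC has MSD $O(\mu)$, as Appendix A shows with $\epsilon=0$. The ratio of the steady-state MSDs of EB-ATC and ATC therefore grows at least like $1/\mu$, however small the fixed value of $q$ is.

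## IV. A Gaussian Data Model with an Error Floor

We take $\tau=1$ and recover the general case by scaling in Appendix D.

### A. The Data

Label two leaves of a spanning tree as nodes 1 and 2. Each then has a neighbor in $\{3,\dots,N\}$. Let $\Pi=I-e_Me_M^{\mathsf T}$ and $b=e_1+\theta e_M$, where $\theta>0$ is so small that $b^{\mathsf T}Y_ke_1>0$ for every $k$.

Let $S$ be a large parameter. Put $\omega=S^{-3}$ and $\phi=\kappa/S$. The constants $\kappa\ne0$ and $\sigma>0$ will be chosen below. For $i\in\mathbb Z$, take independent standard Gaussian variables $\xi_k(i),\xi_k'(i)\in\mathbb R^M$ and $\nu_k(i)\in\mathbb R$, and write $\xi_{k,1}=e_1^{\mathsf T}\xi_k$. Define

$$\begin{aligned}
u_1&=\pi_1^{-1/2}\big[\xi_{1,1}(e_1+\phi e_M)+\omega\xi_1'\big],& v_1&=\sigma\pi_1^{-1/2}\nu_1,\\
u_2&=\pi_2^{-1/2}\big[\Pi\xi_2-\phi\,\xi_{2,1}e_M+\omega\xi_2'\big],& v_2&=\omega\nu_2,\\
u_k&=\omega\big[\xi_{k,1}b+\omega\xi_k'\big],& v_k&=S\nu_k/\omega\qquad(k\ge3).
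\end{aligned}\tag{13}$$

This model satisfies Assumption 2, and

$$\bar R=R_0+O(\omega^2),\qquad R_0=e_1e_1^{\mathsf T}+\Pi+2\phi^2e_Me_M^{\mathsf T},\tag{14}$$

with a positive semidefinite remainder. Thus $2\phi^2\le\lambda\le3\phi^2$ for large $S$. We split the average error into a fast part and a slow part,

$$x(i)=\Pi m(i),\qquad z(i)=\phi\,e_M^{\mathsf T}m(i).$$

The idea is as follows. When $x=0$, the mean gradients of nodes 1 and 2 cancel along $e_1$, but their fluctuations are skewed if $z\ne0$. The other nodes spread each gap over a line in direction $b$. A node is silent when its gap falls on the chord that this line cuts from the triggering ellipsoid, which has probability of order $1/S$. Since $b$ is oblique, the midpoint of the chord has a component along $e_M$. Skewness along $e_1$ thus creates a force along $e_M$ of the same order as the restoring force $2\phi z$. The sign of $\kappa$ decides whether this force points inward or outward.

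### B. The Mean Drift

Let $H_0=I$ and $H_t=P^t-P^{t-1}$ for $t\ge1$. These matrices decay geometrically, and $\sum_{t\ge0}H_t(k,\ell)=\pi_\ell$. Put $\chi_k=\xi_{k,1}\nu_k$ and $h_{k,t}=H_t(k,1)/\pi_1$, and define

$$W_k(j)=\sum_{t\ge0}\sum_{\ell\ge3}H_t(k,\ell)\chi_\ell(j-t),\qquad V_k=\sum_{t\ge0}h_{k,t}\chi_1(-t),$$

$$Z_k=\sum_{t\ge0}h_{k,t}\,\xi_{1,1}(-t)^2e_1-\frac1{\pi_2}\sum_{t\ge0}H_t(k,2)\,\xi_{2,1}(-t)\,\Pi\xi_2(-t).$$

Each $\chi_\ell$ has characteristic function $(1+s^2)^{-1/2}$. Since $N\ge4$, the sum $W_k(j)$ has at least two nonzero coefficients, so its characteristic function is positive and integrable. It therefore has a bounded continuous density $p_k$ with $p_k(0)>0$. Define

$$J_k(y)=\int_{\mathbb R}e_M^{\mathsf T}(y+tb)\,\mathbf 1\{\|y+tb\|_{Y_k}\le1\}\,dt,\tag{15}$$

$$\Phi(z)=\sum_k\hat\pi_kp_k(0)\,\mathbb EJ_k(\sigma V_ke_1+zZ_k).\tag{16}$$

The function $\Phi$ depends on $\sigma$, but not on $\kappa$ or $S$.

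**Lemma 1.** *The function $\Phi$ is continuous, odd and differentiable at zero. For some $\sigma>0$, we have $\Phi'(0)\ne0$.*

*Proof.* See Appendix B. ∎

Fix such a $\sigma$, and set $\kappa=\Phi'(0)/4$ and $B(z)=\kappa\Phi(z)-2\kappa^2z$. Then $B$ is odd and $B'(0)=2\kappa^2$. Hence there is $r\in(0,1/5]$ with

$$B(z)\ge\kappa^2z\qquad(0\le z\le5r).\tag{17}$$

The initial error in Theorem 2(iii) will be $\widetilde w^*=4re_M/\phi$.

### C. Reduction to a Scalar Recursion

An *epoch* consists of $T=\lceil S^{3/2}/\mu\rceil$ consecutive iterations. Put

$$\Delta=\frac{\mu T}{S^2},\qquad\Lambda=\frac1{\mu S^2},\qquad\zeta_i=-\mu\kappa\theta\sum_{j=i+1}^{i+T}\sum_{k\ge3}\pi_k\chi_k(j).$$

For fixed $S$, call a family of events $E_i$ *negligible* if there are integers $i_0(\mu)$ with

$$\limsup_{\mu\to0}\ \Lambda^{-1}\ln\sup_{i\ge i_0(\mu)}\mathbb P(E_i)\le-1.$$

When the initial error is $\widetilde w^*$, we require $i_0(\mu)=0$.

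**Lemma 2.** *Let $\eta>0$, and let $S$ be sufficiently large in terms of $\eta$. Outside a negligible event, the following hold.*

*(a) $D(i)\le1$ and $|z(i+1)-z(i)|\le\eta$.*

*(b) If $|z(i)|\le1$, then $\max_{0\le j\le T}|z(i+j)-z(i)|\le\eta$ and*

$$\big|z(i+T)-z(i)-\Delta B(z(i))-\zeta_i\big|\le\eta\Delta.\tag{18}$$

*Moreover, $q_\mu\le C/S$ for all sufficiently small $\mu$, where $C$ depends only on $A$, $M$ and $\{Y_k\}$.*

*Proof.* See Appendix C. ∎

By (17) and (18), the slow error is close to a random walk with outward drift. Appendix D shows that leaving a neighborhood of zero is exponentially more likely than returning to it.

## V. Conclusion

For small step sizes with $\sqrt\delta/\mu$ fixed, and under the hypotheses of Theorem 2, the worst-case mean absolute error of EB-ATC has order $q\sqrt\delta/(\mu\lambda)$. Assuming Gaussian data improves this by at most a network-dependent constant.

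The construction uses ill-conditioned covariances and very unequal noise levels, and its nodes broadcast most of the time. It does not settle the cases $M=1$ or $N\le3$, or the case of covariances proportional to the identity, which is the one simulated in [1]. Our bound on the time needed to leave the true parameter is exponential in $1/\mu$, and the actual order of this time remains open.

## Appendix A: Proof of Theorem 1

In this appendix, constants may depend on the network, the data and $\tau$. Put $y=\widetilde w(i-1)$, $(\mathcal Ry)_k=R_{u,k}y_k$ and $\sigma_g^2=\sum_k\pi_k\sigma_{v,k}^2\operatorname{Tr}R_{u,k}$. Given $\mathcal F_{i-1}$, the vector $g(i)$ has mean $\mathcal Ry$, and the mean of $\|g(i)-\mathcal Ry\|^2$ is at most $C\|y\|^2+\sigma_g^2$. By (6),

$$\|P(y-\mu\mathcal Ry)\|^2\le(1-2\mu\lambda)|\langle y\rangle|^2+\rho^2\|y^\perp\|^2+C\mu\|y\|\|y^\perp\|+C\mu^2\|y\|^2.$$

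The cross term is at most $\frac12(1-\rho^2)\|y^\perp\|^2+C\mu^2\|y\|^2$. For small $\mu$ we obtain

$$\mathbb E\big[\|P(y-\mu g(i))\|^2\mid\mathcal F_{i-1}\big]\le(1-\mu\lambda)\|y\|^2+\mu^2\sigma_g^2.\tag{19}$$

By (7) and Minkowski's inequality,

$$(\mathbb E\|\widetilde w(i)\|^2)^{1/2}\le(1-\mu\lambda/2)(\mathbb E\|\widetilde w(i-1)\|^2)^{1/2}+C\mu.$$

So the second moments of $\widetilde w(i)$, $g(i)$ and $s(i)$ are eventually at most $C$. Then (9) gives $\limsup_i\mathbb ED(i)^2\le C\mu^2$.

Now iterate (8), using $|I-\mu\bar R|=1-\mu\lambda$. As $i\to\infty$, the initial term vanishes and the disagreement terms contribute $O(\mu)$ in $L^2$. The martingale differences $s(j)$ are orthogonal and contribute $O(\sqrt\mu)$. Finally, $\epsilon_k(j)$ vanishes unless node $k$ is silent, and $|\epsilon_k(j)|\le\tau\lambda_{\min}(Y_k)^{-1/2}$. The gap terms therefore contribute at most $C_*q_\mu^{1/p}\tau/\lambda$ in $L^p$. Since $|\widetilde w_k-m|\le\pi_k^{-1/2}D$, the bound (10) follows. ∎

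## Appendix B: Proof of Lemma 1

Let $\Pi_ky=y-b\,(b^{\mathsf T}Y_ky)/(b^{\mathsf T}Y_kb)$. This is the midpoint of the chord in (15), so

$$J_k(y)=\frac{2}{\|b\|_{Y_k}}\,e_M^{\mathsf T}\Pi_ky\,\sqrt{(1-\|\Pi_ky\|_{Y_k}^2)_+}.\tag{20}$$

This function is bounded, continuous and odd. Reversing the signs of all $\nu_1(i)$ maps $(V_k,Z_k)$ to $(-V_k,Z_k)$. Hence $\Phi$ is continuous and odd.

*1) The derivative.* Put $\beta_k=\|\Pi_ke_1\|_{Y_k}>0$. The choice of $b$ gives $e_M^{\mathsf T}\Pi_ke_1<0$. Thus, for $\beta_k|t|\ne1$,

$$e_1^{\mathsf T}\nabla J_k(te_1)=-\alpha_k\Omega(\beta_kt),\qquad\Omega(t)=\frac{1-2t^2}{\sqrt{1-t^2}}\,\mathbf 1\{|t|<1\},$$

with constants $\alpha_k>0$.

We can write $J_k$ as a bounded Lipschitz function times $\sqrt{(1-\|\Pi_ky\|_{Y_k})_+}$. The inequality $|\sqrt{a_+}-\sqrt{a'_+}|\le|a-a'|/\sqrt{|a|}$ then gives

$$|J_k(te_1+y)-J_k(te_1)|\le C|y|\big(1+\big|1-\beta_k|t|\big|^{-1/2}\big).$$

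The variable $V_k$ is a mixture of nondegenerate centered Gaussians, so its density at $v$ is at most $C/|v|$. Hence $|1-\beta_k\sigma|V_k||^{-1/2}\in L^{3/2}$. Since $Z_k\in L^3$, dominated convergence allows us to differentiate (16) at zero.

The part of $Z_k$ that comes from node 2 has mean $-e_1$ and is independent of the data of node 1. Therefore

$$\Phi'(0)=-\int\Omega(\sigma v)\,\mathfrak m(dv),\tag{21}$$

where $\mathfrak m$ is the finite symmetric signed measure

$$\mathfrak m(E)=\sum_k\hat\pi_kp_k(0)\alpha_k\,\mathbb E\Big[\mathbf 1\{\beta_kV_k\in E\}\Big(\sum_th_{k,t}\xi_{1,1}(-t)^2-1\Big)\Big].$$

This measure does not depend on $\sigma$.

*2) The measure is nonzero.* For independent standard Gaussian scalars $\xi$ and $\nu$, we have $\mathbb E[\xi^2e^{\mathrm is\xi\nu}]=(1+s^2)^{-3/2}$. The Fourier transform of $\mathfrak m$ is thus

$$\sum_k\hat\pi_kp_k(0)\alpha_k\Big[\prod_t(1+s^2\beta_k^2h_{k,t}^2)^{-1/2}\Big]\Big[\sum_t\frac{h_{k,t}}{1+s^2\beta_k^2h_{k,t}^2}-1\Big].$$

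For each $k$, the last bracket tends to $-1$ as $s\to\infty$, and all other factors are positive. The transform is therefore negative for large $s$, so $\mathfrak m\ne0$.

*3) Choice of $\sigma$.* Suppose that (21) vanishes for every $\sigma>0$. For $s>0$, the substitution $a=t^2-v^2$ gives

$$\int_0^\infty2t^2e^{-st^2}\Omega(v/t)\,dt=\Gamma(3/2)\,s^{-3/2}(1-2sv^2)e^{-sv^2}.$$

It also shows that the integral of the absolute value is bounded in $v$. By Fubini's theorem, $\mathcal L(s)=\int e^{-sv^2}\mathfrak m(dv)$ satisfies $\mathcal L+2s\mathcal L'=0$. So $\mathcal L$ is a multiple of $s^{-1/2}$, and since it is bounded, it vanishes. Uniqueness of Laplace transforms and the symmetry of $\mathfrak m$ give $\mathfrak m=0$, a contradiction. ∎

## Appendix C: Proof of Lemma 2

We use the frozen-parameter method of stochastic approximation [11] and prove the required estimates directly. From now on, $c$ and $C$ depend only on $A$, $M$ and $\{Y_k\}$, while $C_S$ may also depend on $S$. We first take $S$ large and then $\mu$ small. Pathwise estimates are asserted outside negligible events. A union of polynomially many (in $1/\mu$) of these events is again negligible.

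Say that an $\mathcal F_j$-measurable vector $y_j$ has *scale* $K$ if $\mathbb E[e^{|y_j|/K}\mid\mathcal F_{j-1}]\le2$. A product of two centered Gaussians, possibly dependent, has scale at most $C$ times the product of their standard deviations. A conditionally centered scalar of scale $K$ satisfies $\mathbb E[e^{ty_j}\mid\mathcal F_{j-1}]\le e^{Ct^2K^2}$ for $|t|\le c/K$ [13, Prop. 2.7.1].

Iterating this bound gives Bernstein's inequality. For martingale differences $y_j$ of scale $K$, and deterministic matrices with $|\Theta_j|\le1$ and $\sum_j|\Theta_j|^2\le\mathcal V$,

$$\mathbb P\Big(\Big|\sum_j\Theta_jy_j\Big|>t\Big)\le C\exp\Big(-c\min\Big\{\frac{t^2}{\mathcal VK^2},\frac tK\Big\}\Big).\tag{22}$$

When a scale bound holds only on an $\mathcal F_{j-1}$-measurable event with negligible complement, we apply (22) after multiplying $y_j$ by the indicator of that event.

### 1) Preliminary bounds

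By (13), $g(i)$ has scale $C(\|\widetilde w(i-1)\|+S)$. Let $\varrho=K_0S^2$ with $K_0$ a large constant, and let $p=c_0\lambda/\mu$ with $c_0$ a small constant.

Suppose that $\|\widetilde w(i-1)\|\ge\varrho$, and put $\Upsilon=\|\widetilde w(i)\|/\|\widetilde w(i-1)\|$. By (7), (19) and $\lambda\varrho\ge2\kappa^2K_0$, the conditional mean of $\Upsilon$ is at most $1-\mu\lambda/4$. Its deviation from that mean has scale $C\mu$. Hence

$$\mathbb E[\Upsilon^p\mid\mathcal F_{i-1}]\le\mathbb E[e^{p(\Upsilon-1)}\mid\mathcal F_{i-1}]\le e^{-p\mu\lambda/4+Cp^2\mu^2}\le e^{-c_0\lambda^2/8}.$$

If instead $\|\widetilde w(i-1)\|<\varrho$, then $\|\widetilde w(i)\|/\varrho$ is at most one plus a variable of scale $C\mu$. Its conditional $p$-th moment is then at most 2. Together the two cases give

$$\mathbb E\|\widetilde w(i)\|^p\le e^{-c_0\lambda^2/8}\,\mathbb E\|\widetilde w(i-1)\|^p+2\varrho^p.$$

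It follows that

$$\mathbb E\|\widetilde w(i)\|^p\le C_S\varrho^p,\qquad\mathbb E\|\widetilde w(i)\|^2\le CS^4\tag{23}$$

for all large $i$, and for all $i\ge0$ if the initial error is $\widetilde w^*$. Since $p\ge c\Lambda$, Markov's inequality gives $\|\widetilde w(i)\|\le CS^2$ outside a negligible event. In particular $|z(i)|\le CS$, and $g$ has scale $CS^2$.

We now improve this scale. The event $\mu\|g(j)\|>S$ is negligible. Iterating (9) over $T$ steps gives $D(i)\le CS$. By (8) and (14),

$$x(j)=(I-\mu R_0)x(j-1)-\mu\Pi s(j)+\mu\,O\big(D(j-1)+\|\epsilon(j)\|+S^{-4}\big),\tag{24}$$

and $I-\mu R_0$ has norm at most $1-\mu$ on the range of $\Pi$. Iterate (24) over $T$ steps, and apply (22) with $\mathcal V=1/\mu$, $K=CS^2$ and $t=K_1S/\mu$. The exponent is $c\Lambda\min\{K_1^2,K_1S\}$, so a large constant $K_1$ gives $|x(i)|\le CS$. For the initial error $\widetilde w^*$ and $i<T$, both iterations instead start at time zero, where $D=0$ and $x=0$.

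For $k=1,2$, the conditional standard deviation of $u_k^{\mathsf T}\widetilde w_k+v_k$ is now at most $C(|x|+|z|+D+\omega|m|+1)\le CS$. For $k\ge3$, the scale of $g_k$ is at most $C(S+\omega^2S^2)$. Thus $g$ and $s$ have scale $CS$.

Consequently the event $\mu\|g(j)\|>S^{-1/2}$ is negligible, with exponent $c\sqrt S\Lambda$. Using (9) again gives $D(i)\le CS^{-1/2}$. Also $|z(i+1)-z(i)|\le CS^{-3/2}$ by (7). This proves (a).

### 2) Freezing the error

Let $n=\lceil S^{1/4}\rceil$. We have $\psi(j)=P\psi(j-1)-\mu Q\epsilon(j-1)+\mu g(j)$ and $\epsilon^-(j)=\mu^{-1}(\psi(j)-\psi(j-1))+\epsilon(j-1)$. Iterating back to $w(j-n-1)$ gives, for $j>n$,

$$\epsilon^-(j)=X(j)+\sum_{t=1}^nG_t\epsilon(j-t),\qquad X(j)=\sum_{t=0}^nH_tg(j-t)-\frac1\mu H_n\widetilde w(j-n-1).\tag{25}$$

Here $G_1=I-Q$ and $G_t=-H_{t-1}Q$ for $t\ge2$, so $|G_t|\le C\rho^t$. Set $X(j)=0$ for $j\le n$.

For a fixed $m\in\mathbb R^M$, define frozen gradients by

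$$g_k(j;m)=\begin{cases}u_k(j)\big(u_k(j)^{\mathsf T}m+v_k(j)\big),&k=1,2,\\ S\chi_k(j)b,&k\ge3.\end{cases}$$

Let $X^\circ(j;m)=\sum_{t\ge0}H_tg(j-t;m)$. Then $X_k^\circ(j;m)=U_k(j;m)+SW_k(j)b$, where $U$ collects the terms from nodes 1 and 2 and is independent of $W$.

Write $\operatorname{av}$ for the average over $i<j\le i+T$. Fix an integer $L$ and a bounded Lipschitz function $\Psi$, both independent of $S$. Put

$$\Psi_j=\Psi(X(j),\dots,X(j-L)),\qquad\overline\Psi(m)=\mathbb E\Psi(X^\circ(0;m),\dots,X^\circ(-L;m)).$$

We claim that, for large $S$ and outside a negligible event,

$$\big|\operatorname{av}\Psi_j-\operatorname{av}\overline\Psi(m(j))\big|\le S^{-5/4}.\tag{26}$$

In the proof of this claim, constants may depend on $\Psi$ and $L$, and we assume $n>L$. Dropping the first $2n$ terms of an average, or shifting its index by $2n$, costs at most $C_S\mu$. For $j>i+2n$, put $m_j^*=m(j-2n)$. Let $\widehat\Psi_j$ be obtained from $\Psi_j$ by replacing each $X(j-l)$ with $\sum_{t=0}^nH_tg(j-l-t;m_j^*)$.

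The data in these sums are independent of $\mathcal F_{j-2n}$. Hence

$$\big|\mathbb E[\widehat\Psi_j\mid\mathcal F_{j-2n}]-\overline\Psi(m_j^*)\big|\le C\rho^n(|m_j^*|+S).$$

Along each residue class modulo $2n$, the variables $\widehat\Psi_j-\mathbb E[\widehat\Psi_j\mid\mathcal F_{j-2n}]$ are bounded martingale differences. By (22), their average is at most $S^{-3/2}$ in absolute value. The exceptional event has exponent $cS^{-3}T/n\ge cS^{1/4}\Lambda$.

It remains to compare $\Psi_j$ with $\widehat\Psi_j$. Let $\Xi(j)=1+\sum_k(|\xi_k(j)|^2+|\xi_k'(j)|^2+\nu_k(j)^2)$. Then $\operatorname{av}\Xi(j)\le C$ by (22), and $\|g(j)\|\le CS^2\Xi(j)$. Summing (9) gives $\operatorname{av}D(j-1)\le C\mu S^2$. There are three differences to bound.

- The last term of $X(j)$ is at most $C\rho^nD(j-n-1)/\mu$. It contributes at most $C\rho^nS^2$ to the average.
- For $k\ge3$, we have $|g_k(t)-S\chi_k(t)b|\le C\Xi(t)(S\omega+\omega^2\|\widetilde w(t-1)\|)$. These terms contribute at most $CS^{-2}$.
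- For $k=1,2$ and $j-2n<t\le j$,
$$|g_k(t)-g_k(t;m_j^*)|\le C\Xi(t)|\widetilde w_k(t-1)-m_j^*|\le C_S\,\Xi_j^+D_j^+,$$
where $\Xi_j^+=\sum_{j-2n<t\le j}\Xi(t)$ and $D_j^+=\mu\Xi_j^++\sum_{j-2n<t\le j}D(t-1)$. Since $\Psi$ is bounded and $\min\{1,a\}\le\sqrt a$, the Cauchy–Schwarz inequality bounds this contribution by $C_S(\operatorname{av}\Xi_j^+\cdot\operatorname{av}D_j^+)^{1/2}\le C_S\sqrt\mu$.

These estimates prove (26).

### 3) Frozen expectations

For a continuous function $f$ of compact support, let $f^\flat(y)=\int f(y+tb)\,dt$. Independence of $U$ and $W$ gives

$$S\,\mathbb Ef(X_k^\circ(0;m))=\mathbb E\int f(U_k(0;m)+tb)\,p_k(t/S)\,dt.\tag{27}$$

The absolute value of (27) is at most $C\sup_y|f|^\flat(y)$, uniformly in $m$ and $S$.

Suppose that $S\to\infty$, $\Pi m\to0$ and $\phi e_M^{\mathsf T}m\to z$. By (13), $U_k(0;m)\to\sigma V_ke_1+zZ_k$ in $L^1$. Since $p_k$ is bounded and continuous, (27) tends to $p_k(0)\mathbb Ef^\flat(\sigma V_ke_1+zZ_k)$. This holds along every such sequence and the limit is continuous in $z$, so the convergence is uniform for $|z|\le1$.

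We also need a bound for two different times. For fixed $l\ge1$ and $K$, and uniformly in $m$,

$$\mathbb P\big(|X_k^\circ(0;m)|\le K,\ |X_\ell^\circ(-l;m)|\le K\big)\le C_{l,K}S^{-3/2}.\tag{28}$$

To prove this, regard $W_k(0)$ and $W_\ell(-l)$ as linear forms in the variables $\chi$. The coefficients of each form sum to $\sum_{k'\ge3}\pi_{k'}>0$. If the forms were proportional, they would therefore be equal. This is impossible in both of the following cases.

- If $k\ge3$, only the first form contains $\chi_k(0)$.
- If $k\le2$, choose a neighbor $k'\ge3$ of $k$. The coefficient of $\chi_{k'}(-1)$ is $a_{k'k}\in(0,1)$ in the first form, and 0 or 1 in the second.

So two of the variables $\chi$ have a nonsingular $2\times2$ coefficient matrix. Condition on $U$ and on all the remaining variables in the two forms. The event in (28) then confines each of the two variables to an interval of length $C_{l,K}/S$. The density of a product of independent standard Gaussians has a logarithmic singularity and exponential tails, so it lies in $L^4$. By Hölder's inequality, each interval has probability at most $C_{l,K}S^{-3/4}$. This proves (28).

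### 4) The fast and slow errors

By (25), there is a constant $K$ such that silence of node $k$ at a time $j>n$ implies $|X_k(j)|\le K$. Enlarge $K$ so that $\|y\|_{Y_k}\le2$ also implies $|y|\le K$. Put $\vartheta(y)=\min\{1,(K+1-|y|)_+\}$. Applying (26) and (27) to $\vartheta(X_k)$ gives the first of the bounds

$$\operatorname{av}\|\epsilon(j)\|\le C/S,\qquad\operatorname{av}|x(j)|\le CS^{-1/4}.\tag{29}$$

For the second, iterate (24) from time $i$. Step 1 and the first bound give

$$\operatorname{av}|x(j)|\le CS^{-1/2}+\operatorname{av}|\hat x(j)|,\qquad\hat x(j)=\mu\sum_{t=i+1}^j(I-\mu R_0)^{j-t}\Pi s(t).$$

Consider one residue class of $j$ modulo $\lceil1/\mu\rceil$. The sum of $|\hat x(j)|$ over this class is at most the largest signed sum of the coordinates of these vectors. There are at most $C_S$ choices of signs. Each signed sum has the form $\mu\sum_t\Theta_ts(t)$, with deterministic $|\Theta_t|\le C$. By (22), all these sums are at most $S^{5/4}$, outside an event with exponent $cS\Lambda$. Adding over the residue classes proves (29).

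Now put $F(j)=\sum_k\hat\pi_ke_M^{\mathsf T}\epsilon_k(j)$. For $k=1,2$, the standard deviation of $e_M^{\mathsf T}u_k$ is $O(1/S)$. By Step 1, the variable

$$e_M^{\mathsf T}\langle g(j)\rangle-S\theta\sum_{k\ge3}\pi_k\chi_k(j)$$

therefore has scale $C$. Its conditional mean is $2\phi z(j-1)+O(S^{-3/2})$, by (14), $|R_{u,k}e_M|\le C/S$ and $D\le CS^{-1/2}$. Thus

$$z(j)-z(j-1)=\mu\phi\big[F(j)-2\phi z(j-1)+s'(j)+O(S^{-3/2})\big]-\mu\kappa\theta\sum_{k\ge3}\pi_k\chi_k(j),$$

where the $s'(j)$ are martingale differences of scale $C$.

By (22), all partial sums of $s'$ in the epoch are at most $TS^{-3/2}$ in absolute value, and all partial sums of the last term are at most $S^{-1/8}$. The exponents are $cS^{1/2}\Lambda$ and $cS^{1/4}\Lambda$. By (29), the terms $F(j)$ contribute at most $C\Delta$. The terms $z(j-1)$ contribute at most $C\Delta\max_j|z(j-1)|$, and $\Delta\le2S^{-1/2}$. If $|z(i)|\le1$, we conclude that $\max_{j\le T}|z(i+j)-z(i)|\le CS^{-1/8}$ and

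$$z(i+T)-z(i)-\zeta_i=\Delta\big[\kappa S\operatorname{av}F(j)-2\kappa^2z(i)+O(S^{-1/8})\big].\tag{30}$$

### 5) The average gap

Fix $\varsigma\in(0,1/4)$ and define the Lipschitz functions

$$f_k(y)=e_M^{\mathsf T}y\,\min\Big\{1,\frac{(1+\varsigma-\|y\|_{Y_k})_+}{\varsigma}\Big\},\qquad\hat f_k(y)=\min\Big\{1,\Big(2-\frac{|\|y\|_{Y_k}-1|}{\varsigma}\Big)_+\Big\}.$$

A line meets the support of $\hat f_k$ in a set of length at most $C\sqrt\varsigma$. Hence $\hat f_k^\flat\le C\sqrt\varsigma$ and $|f_k^\flat-J_k|\le C\sqrt\varsigma$.

By (25), we can choose $L=L(\varsigma)$ with the following property. If no node is silent at times $j-L,\dots,j-1$, then $\epsilon_k^-(j)-X_k(j)$ has Euclidean norm and $Y_k$-norm at most $\varsigma$. For $j>2n$, it follows that

$$\big|e_M^{\mathsf T}\epsilon_k(j)-f_k(X_k(j))\big|\le C\Big[\varsigma\vartheta(X_k(j))+\hat f_k(X_k(j))+\vartheta(X_k(j))\sum_{l=1}^L\sum_\ell\vartheta(X_\ell(j-l))\Big].\tag{31}$$

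Indeed, the left side is bounded, and it vanishes if $|X_k(j)|>K$. The third term covers a silence in the preceding $L$ steps. The second covers the case $|\|X_k(j)\|_{Y_k}-1|\le\varsigma$. In the remaining case, $X_k(j)$ and $\epsilon_k^-(j)$ lie on the same side of the threshold, and the first term suffices.

Apply (26) to $f_k(X_k)$ and to the right side of (31). With (27) and (28), this gives

$$\Big|S\operatorname{av}F(j)-\sum_k\hat\pi_k\operatorname{av}S\bar f_k(m(j))\Big|\le C\sqrt\varsigma+o(1).$$

Here $\bar f_k(m)=\mathbb Ef_k(X_k^\circ(0;m))$, and $o(1)$ is a deterministic quantity that vanishes as $S\to\infty$ with $\varsigma$ fixed.

By (29), $|x(j)|\le S^{-1/8}$ at all but a fraction $CS^{-1/8}$ of the times in the epoch. At these times the uniform limit of Step 3 applies, because $|z(j)-z(i)|\le CS^{-1/8}$. At the other times $|S\bar f_k|\le C$. Therefore

$$|S\operatorname{av}F(j)-\Phi(z(i))|\le C\sqrt\varsigma+o(1).$$

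Choose $\varsigma$ small in terms of $\eta$, and then $S$ large. Substitution in (30) proves (b).

### 6) The probability of silence

Take $L=0$ and $\Psi=\vartheta(X_k)$, so that node $k$ is silent at time $j$ with probability at most $\mathbb E\Psi_j$. For large $j$, (23) and (9) give $\mathbb E\|g(j)\|\le CS^2$ and $\mathbb ED(j)\le C\mu S^2$. Hence $\mathbb E|\widetilde w_k(t-1)-m_j^*|\le C_S\mu$ for $j-2n<t\le j$.

Since $\Xi(t)$ is independent of $\mathcal F_{t-1}$, the three differences in Step 2 satisfy

$$\mathbb E|\Psi_j-\widehat\Psi_j|\le C\rho^nS^2+CS^{-2}+C_S\mu.$$

By (27), $\mathbb E\widehat\Psi_j\le C/S+C\rho^nS^2$. So $q_\mu\le C/S$ for small $\mu$. ∎

## Appendix D: Proof of Theorem 2

We compare escape and return probabilities, in the manner of Freidlin and Wentzell [12].

*1) Choice of constants.* The variable $\zeta_i$ is symmetric and independent of $\mathcal F_i$. Given the variables $\xi$, it is Gaussian. For small $\mu$, its conditional variance exceeds $c\mu^2T=c\Delta/\Lambda$ with probability at least $1/2$. The Gaussian tail and the moment generating function bound of Appendix C give

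$$\mathbb P(\zeta_i\ge2\eta\Delta)\ge e^{-C_1\eta^2\Delta\Lambda},\qquad\mathbb Ee^{t\Lambda\zeta_i}\le e^{C_1t^2\Delta\Lambda}\quad(|t|\le1),\tag{32}$$

for large $S$ and small $\mu$. The constant $C_1$ does not depend on $\eta$, $S$ or $\mu$. Set

$$\beta=\frac{\kappa^2r}2,\quad t_0=\min\Big\{1,\frac\beta{C_1}\Big\},\quad a=\frac13\min\Big\{t_0r,\frac12\Big\},\quad\eta=\min\Big\{\beta,\frac r2,\frac a{5C_1r}\Big\}.$$

Take $S=S_0/q$. Here the constant $S_0$ is so large that Lemma 2 applies with this $\eta$ and gives $q_\mu\le q$. This proves (i).

Let $T_1=\lceil e^{2a\Lambda}\rceil$, and let $\mathcal I=[i-T_1,i]$ with $i-T_1\ge i_0(\mu)$. The conclusions of Lemma 2 hold at all times in $\mathcal I$, except with probability $e^{(2a-1+o(1))\Lambda}\to0$. We use them in the pathwise arguments below. All probability estimates are uniform in $i$.

*2) Escape.* Divide $\mathcal I$ into trials, each consisting of $n_1=\lceil4r/(\eta\Delta)\rceil\le5r/(\eta\Delta)$ epochs. Call a trial successful if $\operatorname{sgn}(z(j))\zeta_j\ge2\eta\Delta$ for the starting time $j$ of each of its epochs, with $\operatorname{sgn}0=1$.

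By (32), a trial succeeds, given the past, with probability at least $e^{-5C_1r\eta\Lambda}\ge e^{-a\Lambda}$. There are $\lfloor T_1/(n_1T)\rfloor=e^{(2a+o(1))\Lambda}$ trials, so some trial succeeds with probability tending to one.

By (17) and (18), each epoch of a successful trial increases $|z|$ by at least $\eta\Delta$, as long as $|z|<4r$. Hence $|z|\ge4r$ at some time in $\mathcal I$.

*3) No return.* Suppose that $z\ge4r$ at some time in $\mathcal I$, and that $j_1\in\mathcal I$ is the first later time with $z\le r$. Let $j_0$ be the last time before $j_1$ with $z\ge4r$. By Lemma 2(a), $z\in(r,5r]$ on $[j_0,j_1)$.

Put $l=\lfloor(j_1-j_0)/T\rfloor$. By Lemma 2(b), $z(j_0+lT)\le r+\eta$. Since $B\ge2\beta$ on $[r,5r]$, summing (18) over $l$ epochs gives

$$\sum_{l'=0}^{l-1}\big(\beta\Delta+\zeta_{j_0+l'T}\big)\le-r.$$

For each deterministic $j_0$, the exponential of $-t_0\Lambda$ times this sum is a nonnegative supermartingale in $l$, by (32). By the maximal inequality, the sum ever reaches $-r$ with probability at most $e^{-t_0r\Lambda}\le e^{-3a\Lambda}$. The same argument applies to $-z$. A union bound over $j_0\in\mathcal I$ shows that the probability of a return tends to zero.

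*4) The error bounds.* With probability tending to one, we thus have $|z(i)|>r$ and $D(i)\le1$. On this event, for large $S_0$,

$$\min_k|\widetilde w_k(i)|\ge\frac{rS}{|\kappa|}-\max_k\pi_k^{-1/2}\ge\frac{3rS}{4|\kappa|}.$$

Put $c_*=r|\kappa|/S_0$. Since $q=S_0/S$ and $\lambda\ge2\kappa^2/S^2$, we have $c_*q/\lambda\le rS/(2|\kappa|)$. This proves (ii).

For the initial error $\widetilde w^*$, we have $i_0=0$, so the argument above covers every $i\ge T_1$. Also $z(0)=4r$. Step 3 on the interval $[0,T_1]$ shows that, with probability tending to one, $z(i)>r$ and $D(i)\le1$ throughout that interval. This gives (12) uniformly in $i\ge0$.

On the same event, $\phi e_M^{\mathsf T}\widetilde w_k(i)\ge3r/4$ for all $k$ and all $i\le T_1$. By (23) and the Cauchy–Schwarz inequality, the complement contributes $o(1)$ to the mean as $\mu\to0$. Hence $|\mathbb E\widetilde w_k(i)|\ge rS/(2|\kappa|)$ for these $i$, which proves (iii).

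*5) Scaling.* For $t_1,t_2>0$, replace

$$(u_k,\ v_k,\ \mu,\ \delta,\ \widetilde w(0))\quad\text{by}\quad(t_1u_k,\ t_1t_2v_k,\ \mu/t_1^2,\ t_2^2\delta,\ t_2\widetilde w(0)).$$

This leaves every triggering decision unchanged and multiplies every error by $t_2$. It multiplies $\lambda$ by $t_1^2$ and $\tau$ by $t_1^2t_2$, and hence $\tau/\lambda$ by $t_2$. Every prescribed pair $(\tau,\lambda)$ is reached in this way, with the same constant $c_*$. ∎
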